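# WHEN SLOWER ADAPTATION MEANS WORSE LEARNING IN MULTI-TASK DECISION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In adaptive decision networks, a smaller step-size is expected to buy more reliable steady-state decisions. We show that this tradeoff can be reversed for the multi-task diffusion scheme of Marano and Sayed, once its clustering errors are taken into account. Consider a regular network of large degree $D$ and size polynomial in $D$, a small fixed step-size $\mu$, and an agent far from any other cluster. Its error probability decays exponentially in $D$, with an exponent proportional to the probability that an isolated agent makes its *rarest* mistake within $1/\mu$ steps. For two hypotheses we find the exact constant as $\mu\to0$. Halving the step-size therefore multiplies the error probability by a factor exponential in $D$. For two hypotheses on large complete graphs, we also show what slower adaptation gains: it lowers a sharp threshold on the size of the smallest cluster that the network recognizes.

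***Index Terms*—** Multi-task decisions, diffusion schemes, clustering errors, error exponents, large networks.

## 1. INTRODUCTION

We study networked agents that must each identify the distribution of their own data stream, without knowing which neighbors observe the same distribution. In the scheme of Marano and Sayed [1, 2], every agent makes a local decision from its own data, and then averages its status with the neighbors that made the same local decision. A step-size $\mu$ sets the memory of both operations. A small $\mu$ slows down tracking, and is accepted in exchange for better steady-state decisions. We ask whether, in a large network, the decisions do become better.

Existing results suggest so. With fixed combination weights, the error probability decays exponentially in $1/\mu$ [3, 4], and in [3] the exponent is proportional to the number of agents. In related estimation schemes on a fixed network, clustering errors become exponentially rare as $\mu\to0$ [5, 6]. The analysis in [1, 2] assumes that clustering is error-free.

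The answer is nevertheless negative, because a large network *benefits* from its local mistakes. Agents with a wrong local decision listen only to each other. However, their group is constantly joined by agents that were right a moment earlier, and these bring in an accurate status. A final error requires this inflow to fail for a time of order $1/\mu$. A smaller step-size makes local mistakes rarer, and such a failure more likely.

Theorem 1 gives two-sided error bounds on arbitrary graphs, for small $\mu$ and agents far from other clusters. For two hypotheses and regular graphs of polynomial size, the error exponent per neighbor is asymptotic, as $\mu\to0$, to

$$\rho(\mu)\,\log\Big(1+\frac{\mathrm{KL}(p_1\|p_2)}{\max_x\log[p_2(x)/p_1(x)]}\Big).$$

Here $p_1$ is the true distribution and $\rho(\mu)$ is the probability that an isolated agent errs within $1/\mu$ steps. This exponent vanishes exponentially in $1/\mu$, whereas with error-free clustering it diverges. Theorem 2 treats a minority cluster in a large complete graph. This is a case of the problem of agents with many non-effective neighbors, left open in [1].

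The closest work on the error mechanism is by Bajović [7], where temporary isolation limits the large-deviation rates of distributed inference. We borrow the idea of bounding the error from below by an isolation event. The links in [7] are i.i.d. over time and independent of the data, whereas here they are determined by the data being averaged. The role of the step-size in preserving communities under fixed weights is studied in [8]. Our counting of rare events by the starts of their bursts is the standard declumping device [9].

## 2. MULTI-TASK DECISION FORMULATION

The network is an undirected graph on $S$ agents. Agent $k$ has $D_k$ neighbors, not counting itself, and $D=\min_kD_k\ge1$. The possible states of nature are $H\ge2$ distinct, strictly positive probability mass functions (PMFs) $p_1,\dots,p_H$ on a finite alphabet $\mathcal X$. Each agent has a constant state, from which its observations $\mathbf x_k(i)$ are drawn, and agents with the same state form a cluster. All observations are independent.

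We work at steady-state, meaning that $i\in\mathbb Z$ and the recursions are taken at their unique bounded solutions. Let $\lambda=1-\mu$. The local decision of agent $k$, which we call its *label*, is

$$\mathbf s_k(i)=\arg\max_h\mathbf z_k^{(h)}(i),\qquad \mathbf z_k^{(h)}(i)=\sum_{j\ge0}\mu\lambda^j\log p_h(\mathbf x_k(i-j)).\tag{1}$$

Ties are broken in a fixed order. The *partners* of $k$ at time $i$ are the neighbors $\ell$ with $\mathbf s_\ell(i-1)=\mathbf s_k(i-1)$. If there are none, $\mathbf a_{kk}(i)=1$. Otherwise $\mathbf a_{kk}(i)=a_k$, and the weight $1-a_k$ is split equally among the partners. We assume $0\le a_k\le\bar a<1$. The algorithm of [1] is

$$\mathbf w_k^{(h)}(i)=\sum_\ell\mathbf a_{k\ell}(i)\Big[\lambda\mathbf w_\ell^{(h)}(i-1)+\mu\log p_h(\mathbf x_\ell(i))\Big],\tag{2}$$

and the final decision is $\arg\max_h\mathbf w_k^{(h)}(i)$. Its error probability is denoted by $P_k(\mu)$.

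Put $y_h=\log(p_1/p_h)$ and $\mathbf W_k^h=\mathbf w_k^{(1)}-\mathbf w_k^{(h)}$. Given the data, consider the *backward walk* $K_0=k,K_1,\dots$, whose step $j$ goes from $K_j=v$ to $K_{j+1}=\ell$ with probability $\mathbf a_{v\ell}(-j)$. Thus step $j$ uses the labels at time $-j-1$. Write $\mathsf P,\mathsf E$ for probability and expectation over the walk, and $\mathbb P,\mathbb E$ for those over the data. Iterating (2) gives

$$\mathbf W_k^h(0)=\mathsf E\sum_{j\ge0}\mu\lambda^j\,y_h(\mathbf x_{K_{j+1}}(-j)).\tag{3}$$

We shall use $B=\max_{g,h,x}|\log(p_g(x)/p_h(x))|$ and, for $h\ne1$, the positive numbers

$$m_h=\mathrm{KL}(p_1\|p_h),\qquad b_h=-\min_xy_h(x),\qquad \tau=\min_{h\ne1}\log(1+m_h/b_h).\tag{4}$$

An isolated agent starting from the mean status needs about $\tau/\mu$ worst-case observations to change its decision.

Below, $c,C>0$ may change from line to line. They depend only on the PMFs, on $\bar a$, and on the accuracy $\delta$ in the theorems. Unless stated otherwise, $o(1)$ refers to $\mu\to0$ and is uniform in the graph.

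## 3. STATISTICAL CHARACTERIZATION OF THE LOCAL DECISIONS

Consider one agent in state 1 and drop its index. For $g\ne1$, let

$$\varepsilon_g=\mathbb P\{\mathbf s(0)=g\},\qquad \rho_g=\mathbb P\{\mathbf s(i)=g\text{ for some }1\le i\le\lceil1/\mu\rceil\},\qquad \rho(\mu)=\min_{g\ne1}\rho_g.$$

For $\theta=(\theta_h)_{h\ne g}\ge0$, let $f_\theta=\sum_{h\ne g}\theta_h\log(p_g/p_h)$, and define

$$I_g=-\min_{\theta\ge0}\int_0^1\log\mathbb E\,e^{uf_\theta(\mathbf x)}\,\frac{du}u,\qquad I=\max_{g\ne1}I_g.\tag{5}$$

Integrals of this form govern the exponents in [3, 4]. We also need a two-time estimate that is accurate up to powers of $\mu$.

**Lemma 1** *For $g\ne1$, we have $0<I_g<\infty$ and $\mu\log\varepsilon_g\to-I_g$. Hence $\rho(\mu)=e^{-(I+o(1))/\mu}$. For small $\mu$, all $g,g'\ne1$ and all $t\ge1$,*

$$\mathbb P\{\mathbf s(0)=g,\ \mathbf s(t)=g'\}\le\mu^{-C}\sqrt{\varepsilon_g\varepsilon_{g'}}\;e^{-c\min(t,1/\mu)}.\tag{6}$$

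PROOF Let $\Psi(\theta)=\sum_{j\ge0}\log\mathbb E\exp(\lambda^jf_\theta(\mathbf x))$. The convex function $\mu\Psi$ is a Riemann sum for the integral in (5), and converges to it locally uniformly.

By Jensen's inequality, $u^{-1}\log\mathbb Ee^{uf_\theta}$ is at least $-C|\theta|$, and also at least

$$\langle p_g,f_\theta\rangle-\mathrm{KL}(p_g\|p_1)/u\ \ge\ c|\theta|-C/u.$$

Using the first bound for $u\le1/|\theta|$ and the second elsewhere, we see that the integral diverges as $|\theta|\to\infty$. It is negative for $f_\theta=\log(p_g/p_1)$. Therefore $0<I_g<\infty$, the function $\Psi$ has a minimizer $\theta^*\ge0$ that stays bounded as $\mu\to0$, and its minimum $\Psi_g$ satisfies $\mu\Psi_g\to-I_g$.

Write $f=f_{\theta^*}$ and $\mathbf X=\sum_{j\ge0}\lambda^je_{\mathbf x(-j)}$, where $(e_x)$ is the standard basis of $\mathbb R^{\mathcal X}$. The event $\mathbf s(0)=g$ implies $\langle\mathbf X,f\rangle\ge0$, so $\varepsilon_g\le e^{\Psi_g}$. We claim that

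$$\varepsilon_g\ge\mu^Ce^{\Psi_g}.\tag{7}$$

Define $d\mathbb Q=e^{\langle\mathbf X,f\rangle-\Psi_g}d\mathbb P$ and $\bar X=\mathbb E_{\mathbb Q}\mathbf X$. Optimality of $\theta^*$ gives $\langle\bar X,\log(p_g/p_h)\rangle\ge0$ for all $h$, and $\langle\bar X,f\rangle=0$. For a constant $R$ to be chosen, set $X^\circ=(1-R\mu)\bar X+Rp_g$. The vector $X^\circ-\bar X$ has norm at most $2R$, and its entries sum to zero.

Under $\mathbb Q$, the centered summands of $\mathbf X$ are independent, bounded, sum-zero vectors, of total variance at most $1/\mu$. Those with $j\le1/\mu$ have covariance bounded below on the sum-zero subspace. Fix $C_1\ge2$. There are then $r_0$ and $c>0$ such that any sum $\boldsymbol\xi$ of $4^r$ of the latter summands, with $r\ge r_0$, satisfies

$$\mathbb Q\{|v+\boldsymbol\xi|\le2^r\}\ge c\quad\text{for all sum-zero }v\text{ with }|v|\le C_12^r.\tag{8}$$

This follows from the Lindeberg–Feller theorem [10, Prop. 2.27], applied along subsequences on which $2^{-r}v$ and the covariance of $2^{-r}\boldsymbol\xi$ converge.

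Let $r_1$ be the largest integer with $2\cdot4^{r_1}\le1/\mu$. Among the indices $j\le1/\mu$, reserve disjoint blocks of sizes $4^{r_1},4^{r_1-1},\dots,4^{r_0}$. By Chebyshev's inequality, the sum of $\bar X-X^\circ$ and all unreserved centered summands has norm at most $C_12^{r_1}$ with probability at least $1/2$. Here $C_1$ is an absolute constant, provided $\mu$ is small given $R$. Adding the blocks in decreasing order and using (8) each time,

$$\mathbb Q\{|\mathbf X-X^\circ|\le2^{r_0}\}\ge\tfrac12c^{\,r_1+1}\ge\mu^C.$$

On this event $\langle\mathbf X,\log(p_g/p_h)\rangle\ge R\,\mathrm{KL}(p_g\|p_h)-2^{r_0}B\sqrt{|\mathcal X|}$. For $R$ large this forces $\mathbf s(0)=g$. On the same event $\langle\mathbf X,f\rangle\le C$, so returning to $\mathbb P$ proves (7). The limits follow, using $\varepsilon_g\le\rho_g\le\lceil1/\mu\rceil\varepsilon_g$.

For (6), let $f',\mathbf X'$ be the corresponding objects for label $g'$ at time $t$. The probability is at most $\mathbb E\exp\{(\langle\mathbf X,f\rangle+\langle\mathbf X',f'\rangle)/2\}$, which factorizes over time. The Cauchy–Schwarz inequality, applied to each factor, bounds it by $e^{(\Psi_g+\Psi_{g'})/2}$.

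This bound can be improved at the times $i\in(0,t]$ with $t-i\le1/\mu$. There the factor is $\mathbb Ee^{uf'/2}$, with $u=\lambda^{t-i}\in[1/4,1]$. The function $f'$ is bounded and uniformly nonconstant, because $\max f'\ge0$ and $\mathbb Ef'\le\mu\Psi_{g'}\le-c$. Hence $\mathbb Ee^{uf'/2}\le e^{-c}(\mathbb Ee^{uf'})^{1/2}$. Together with (7), this proves (6). ■

From now on, $L=\lceil\log^2(1/\mu)\rceil$. For a nonempty set $G\subseteq\{2,\dots,H\}$, put $\varepsilon(G)=\mathbb P\{\mathbf s(0)\in G\}$. By (6), for small $\mu$ and $t>L$,

$$\mathbb P\{\mathbf s(0)\in G,\ \mathbf s(t)\in G\}\le\mu^3\varepsilon(G)\,e^{-c\min(t,1/\mu)}.\tag{9}$$

Thus wrong labels occur in short bursts.

**Lemma 2** *(a) If $\mu n$ tends to a positive constant, label $g\neq1$ appears in $n$ consecutive instants with probability $(1+o(1))\mu n\rho_g$.*

*(b) For small $\mu$, each $g\ne1$ can be assigned a parent label and a stationary sequence of events $\mathcal B_g(i)$, determined by the agent's own data, such that:*

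- *passing repeatedly to the parent leads to label 1 in at most $H-1$ moves;*
- *on $\mathcal B_g(i)$, the label $\mathbf s(i)$ is $g$ and $\mathbf s(i-1)$ is its parent;*
- *$\mathcal B_g(i)$ and $\mathcal B_g(i+t)$ are disjoint for $1\le t\le L$;*
- *the probability $\sigma_g=\mathbb P(\mathcal B_g(0))$ satisfies*

$$\sigma_g\ge(1-o(1))\frac{\mu\rho}{(H-1)^2},\qquad\varepsilon_g\le CL\sigma_g.\tag{10}$$

PROOF Say that a *$G$-burst starts* at $i$ if $\mathbf s(i)\in G$ and none of the preceding $L$ labels lies in $G$. Let $r(G)$ be the probability of this event.

If $\mathbf s(0)\in G$, then either a burst starts in $[-L,0]$, or $G$ is visited in $[-2L,-L-1]$. By (9), $\varepsilon(G)\le(L+1)r(G)+L\mu^3\varepsilon(G)$, and so

$$\varepsilon(G)\le2L\,r(G).\tag{11}$$

The first visit to $G$ in a window of length $n$ either lies among the first $L$ instants or starts a burst. A visit therefore has probability at most $(n+2L^2)r(G)$. Two bursts cannot start within distance $L$, so Bonferroni's inequality and (9) give the lower bound $nr(G)-n^2\mu^3\varepsilon(G)$. The visit probability is thus $(1+o(1))nr(G)$. This proves (a), and also that $r(G)\ge(1-o(1))\mu\rho$ for every $G$.

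For (b), begin with $G=\{2,\dots,H\}$. Split the event that a $G$-burst starts at $0$ according to the pair $(\mathbf s(0),\mathbf s(-1))$, which takes at most $(H-1)^2$ values. Let $(g,g')$ be the most likely value. Define $\mathcal B_g(0)$ as the corresponding event, make $g'$ the parent of $g$, remove $g$ from $G$, and repeat. Each parent is 1 or a label removed earlier. Finally, $\sigma_g\ge r(G)/(H-1)^2$ and (11) give (10). ■

## 4. PERFORMANCE INSIDE A CLUSTER

**Theorem 1** *For every $\delta\in(0,1)$ there are $\mu_0,c,C>0$, depending only on $\delta$, $\bar a$ and the PMFs, with the following property. Let $\mu\le\mu_0$, let the graph be arbitrary, and suppose that all agents within distance $C/\mu$ of agent $k$ are in state 1. Then*

$$-\log P_k(\mu)\ \ge\ \max\Big\{\frac c\mu,\ \ \frac{(1-\delta)\tau}{(H-1)^4}\,D\rho(\mu)-\frac C\mu\log S\Big\},\tag{12}$$

$$-\log P_k(\mu)\ \le\ \kappa\,D_k\,\rho(\mu)+\frac C\mu,\tag{13}$$

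*where $\kappa=C$ in general, and $\kappa=(1+\delta)\tau$ if $H=2$.*

PROOF Fix a small $\eta>0$, depending only on $\delta$ and the PMFs. Let $N=\lceil\mu^{-1}\log(B/\eta)\rceil$, so that $B\lambda^N\le\eta$. All events used below involve only agents within distance $C/\mu$ of $k$.

*Step 1: A move made under the correct label gives an accurate average.* The *reference walk* ignores labels: from $\ell$, it stays with probability $a_\ell$, and otherwise moves to a uniformly chosen neighbor. Its *forced* version is conditioned to move at its first step.

Call a sequence of agents $(\ell_1,\dots,\ell_N)$ *typical at step $j$* if all of them have label 1 throughout $[-j-N,-j-1]$, and

$$\Big|\sum_{u=0}^{N-1}\mu\lambda^uy_h(\mathbf x_{\ell_{u+1}}(-j-u))-m_h\Big|\le2\eta\quad\text{for all }h\ne1.\tag{14}$$

For a fixed sequence, the observations in (14) are independent. By Hoeffding's inequality and Lemma 1, the sequence is atypical with probability at most $e^{-c/\mu}$.

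Let $\mathbf Z(v,j)$ be the probability, given the data, that the next $N$ positions of the forced reference walk from $v$ are atypical at step $j$. Define $\mathbf Z^0(v,j)$ likewise for the unforced walk. Both have mean at most $e^{-c/\mu}$.

Suppose $\mathbf s_v(-j-1)=1$ and $\mathbf Z(v,j)\le\eta$. Then $v$ has a partner at step $j$. Condition the backward walk to be at $v$ and to move at that step. Each typical continuation is at least as likely as under the forced reference walk, because discarding neighbors can only increase the remaining weights. Consequently,

$$\Big|\mathsf E\Big[\sum_{u\ge0}\mu\lambda^uy_h(\mathbf x_{K_{j+u+1}}(-j-u))\,\Big|\,K_j=v\ne K_{j+1}\Big]-m_h\Big|\le C_0\eta,\tag{15}$$

where $C_0=3+2B$.

By the same comparison, $\mathbf s_k(-1)=1$ and $\mathbf Z^0(k,0)\le\eta$ imply $\mathbf W_k^h(0)\ge m_h-C_0\eta>0$ for all $h\neq1$. Markov's inequality then gives $P_k\le e^{-c/\mu}$, the first bound in (12).

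We also need concentration in $D$. If $q_u$ is the law of the forced reference walk after $u$ steps, then

$$q_1(\ell)\le1/D,\qquad q_{u+1}(\ell)\le\bar a\,q_u(\ell)+1/D.$$

Changing the whole data stream of agent $\ell$ changes $\mathbf Z(v,j)$ by at most $c_\ell=\sum_{u=1}^Nq_u(\ell)$. Since $\sum_\ell c_\ell=N$ and $c_\ell\le N/((1-\bar a)D)$, we have $\sum_\ell c_\ell^2\le N^2/((1-\bar a)D)$. McDiarmid's inequality [11] bounds the probability of exceeding the mean by $t$ by $\exp(-2t^2/\sum_\ell c_\ell^2)$. Hence

$$\mathbb P\{\mathbf Z(v,j)>\eta\}\le e^{-c\mu^2D}.\tag{16}$$

*Step 2: The inflow into a wrong label rarely fails.* Set

$$n=\lfloor(1-\delta/3)\tau/\mu\rfloor,\qquad M=\lfloor(1-\delta/3)n/(H-1)^2\rfloor.$$

For $g\ne1$, let $\mathbf U_g(v,j)$ count the neighbors of $v$ that have label $g$ at time $-j-1$. Let $\mathbf F_g(v,j)$ count those for which $\mathcal B_g(-j-1)$ occurs. Call a step $j\in[0,n)$ *$g$-closed* if

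$$\mathbf F_g(v,j)\le L^{-3}\,\mathbf U_g(v,j)\tag{17}$$

for some $v$ within distance $n$ of $k$. We claim that

$$\mathbb P\{\text{at least }M\text{ steps are }g\text{-closed}\}\le(2S)^ne^{-(1-o(1))MD\sigma_g}.\tag{18}$$

There are at most $(2S)^n$ ways to choose a set $\mathcal J$ of $M$ steps and witnesses $(v_j)_{j\in\mathcal J}$. Fix one choice and put $\omega_j=D/D_{v_j}\le1$. For each agent $\ell$, let $\mathcal J_\ell$ consist of the $j\in\mathcal J$ for which $\ell$ is a neighbor of $v_j$. Define

$$\Omega_\ell=\sum_{j\in\mathcal J_\ell}\omega_j,\qquad \mathbf u_\ell=\sum_{j\in\mathcal J_\ell}\omega_j\mathbb I\{\mathbf s_\ell(-j-1)=g\},\qquad \mathbf f_\ell=\sum_{j\in\mathcal J_\ell}\omega_j\mathbb I\{\mathcal B_g(-j-1)\text{ occurs at }\ell\}.$$

Then $\sum_\ell\Omega_\ell=MD$, and the inequalities (17) imply $\sum_\ell(L^{-2}\mathbf u_\ell-L\mathbf f_\ell)\ge0$. The summands are independent, and

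$$\mathbb Ee^{L^{-2}\mathbf u_\ell-L\mathbf f_\ell}\le\mathbb Ee^{-L\mathbf f_\ell}+L^{-2}\,\mathbb E\big[\mathbf u_\ell e^{L^{-2}\mathbf u_\ell}\big].\tag{19}$$

Consider the first term. By Lemma 2 and (9), each event in $\mathbf f_\ell$ occurs alone with probability at least $\sigma_g-n\mu^3\varepsilon_g=(1-o(1))\sigma_g$. Since $1-e^{-L\omega}\ge\omega(1-e^{-L})$ on $[0,1]$,

$$\mathbb Ee^{-L\mathbf f_\ell}\le1-(1-o(1))\Omega_\ell\sigma_g.$$

For the second term, suppose $\mathbf s_\ell(-j-1)=g$. Let $t$ be the largest distance from $-j-1$ to an occurrence of that label at $\ell$ in $[-n,-1]$. Then $\mathbf u_\ell\le2t+1$, so (9) yields

$$\mathbb E\big[\mathbb I\{\mathbf s_\ell(-j-1)=g\}e^{L^{-2}\mathbf u_\ell}\big]\le\varepsilon_g\Big[e^{(2L+1)/L^2}+2\mu^3\sum_{L<t<n}e^{(2t+1)/L^2-c\min(t,1/\mu)}\Big]\le2\varepsilon_g.$$

The last inequality uses $n\le\tau/\mu$. By (10), the second term in (19) is therefore $o(1)\Omega_\ell\sigma_g$. Thus (19) is at most $\exp\{-(1-o(1))\Omega_\ell\sigma_g\}$. Multiplying over $\ell$ and applying Markov's inequality proves (18).

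*Step 3: Otherwise the decision is correct.* Suppose that $\mathbf Z(v,j)\le\eta$ for all $j<n$ and all $v$ within distance $n$ of $k$. Suppose also that, for every $g\neq1$, fewer than $M$ steps are $g$-closed.

Call a step *open* if it is not $g$-closed for any $g$. At most $(H-1)M$ steps are not open, and each belongs to at most $H-1$ runs of $H-1$ consecutive steps. Hence $[0,n)$ contains at least $\delta n/(3H)-1$ disjoint blocks of $H$ consecutive steps whose first $H-1$ steps are open.

Let $T$ be the first $j$ with $\mathbf s_{K_j}(-j-1)=1$ and $K_{j+1}\ne K_j$. If the walker has label $g\ne1$ at an open step, then with probability at least $(1-\bar a)L^{-3}$ it moves to an agent counted by $\mathbf F_g$. Its label at the next step is then the parent of $g$. Once its label is 1, it moves with probability at least $1-\bar a$, by Step 1.

Each block therefore contains a move under label 1 with probability at least $[(1-\bar a)L^{-3}]^H$, whatever the earlier path. It follows that

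$$\mathsf P(T\ge n)\le\big(1-[(1-\bar a)L^{-3}]^H\big)^{\delta n/(3H)-1}=o(1).$$

In (3), apply (15) at step $T$ when $T<n$, and use $y_h\ge-b_h$ everywhere else. This gives

$$\mathbf W_k^h(0)\ge-b_h+(m_h+b_h-C_0\eta)\,\lambda^n\,\mathsf P(T<n).$$

Now $\lambda^n\to e^{-(1-\delta/3)\tau}$, while $(m_h+b_h)e^{-\tau}\ge b_h$. For small $\eta$ and $\mu$, the right-hand side is positive for all $h\ne1$, and the decision is correct. By (10), (16) and (18),

$$P_k\le nSe^{-c\mu^2D}+H(2S)^n\exp\Big\{-(1-o(1))\frac{(1-\delta/3)^2\tau}{(H-1)^4}D\rho\Big\}.$$

Since $\rho=o(\mu^2)$, this proves (12).

*Step 4: Forcing an error, for any $H$.* Choose $g$ with $\rho_g=\rho$, and let $\Delta=\min_{h\ne g}\mathrm{KL}(p_g\|p_h)$. Now take $n=\lceil\mu^{-1}\log(4B/\Delta)\rceil$, so that $B\lambda^n\le\Delta/4$. There is a string $x(-2n+1),\dots,x(0)$ such that

$$\sum_{u=0}^{n-1}\mu\lambda^u\log\frac{p_g(x(i-u))}{p_h(x(i-u))}\ge\frac\Delta2\qquad(-n\le i\le0,\ h\ne g).$$

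Indeed, by Hoeffding's inequality, a string drawn from $p_g$ has this property with probability $1-o(1)$.

Suppose that $k$ observes this string, and that no neighbor has label $g$ during $[-n,-1]$. Then $k$ has label $g$ and no partners for its last $n$ updates, so its final decision is $g$. By independence and Lemma 2(a), this event has probability at least $e^{-C/\mu}(1-C\rho)^{D_k}$. This proves (13) with $\kappa=C$.

*Step 5: The sharp constant for $H=2$.* Drop the index $h=2$, and choose a symbol $x_*$ with $y(x_*)=-b$. Put

$$\gamma=\delta\tau/3,\qquad i_0=-\lceil(2\tau+\gamma)/\mu\rceil,\qquad n=\lceil(\tau+2\gamma)/\mu\rceil.$$

Let $\mathcal A$ be the event that $k$ observes $x_*$ throughout $(i_0,0]$, and that all its neighbors have label 1 throughout $[-n,-1]$. By Lemma 2(a),

$$\mathbb P(\mathcal A)\ge\exp\{-C/\mu-(1+\delta)\tau D_k\rho\}.$$

It suffices to prove that an error has conditional probability $1-o(1)$ given $\mathcal A$.

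Given $\mathcal A$, the data streams remain independent, and that of $k$ is unchanged up to time $i_0$. With probability $1-o(1)$, agent $k$ has label 1 on $[i_0-N,i_0]$, and $\mathbf z_k^{(1)}(i_0)-\mathbf z_k^{(2)}(i_0)=m+o(1)$. This difference then decreases geometrically toward $-b$. The label therefore switches to 2 at a time $i_*$ with $\mu|i_*|=\tau+\gamma+o(1)$, and remains 2 up to time 0. In particular, $|i_*|\le n$.

Call a sequence of agents *admissible* if it is typical in the following weaker sense: the label condition is waived for $k$, and (14) is required only as an upper bound on the sum. Replacing observations by $x_*$ can only lower that sum. Conditioning changes the law of each stream other than that of $k$ by at most $C\rho$ in total variation. A fixed sequence is thus inadmissible with conditional probability at most $e^{-c/\mu}+CN\rho$.

By Markov's inequality and a union bound, the following holds with conditional probability $1-o(1)$: for every $0\le j\le n$, the unforced reference walk from $k$ gives mass at least $1-\eta$ to sequences admissible at step $j$. At $j=|i_*|$ the label condition also holds for $k$, so the comparison of Step 1 gives $\mathbf W_k(i_*)\le m+C_0\eta$. From time $i_*+1$ to time 0, agent $k$ has no partners. Hence, for small $\eta$ and $\mu$,

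$$\mathbf W_k(0)\le-b+(m+b+C_0\eta)\,e^{-\tau-\gamma+o(1)}<0.\qquad■$$

On regular graphs, the two bounds determine how the error depends on the step-size.

**Corollary 1** *Consider $D$-regular graphs with $D\to\infty$ and $S$ bounded by a fixed power of $D$, and an agent $k$ as in Theorem 1.*

*(a) For every sufficiently small fixed $\mu$, all limit points of $-D^{-1}\log P_k(\mu)$ lie between $c\rho(\mu)$ and $C\rho(\mu)$. If $H=2$, they equal $(1+o(1))\tau\rho(\mu)$ as $\mu\to0$. For any $H$, and all large $D$,*

$$P_k(\mu/2)\ \ge\ e^{c\rho(\mu)D}\,P_k(\mu).$$

*(b) Let $\mu=I/(\alpha\log D)$ with $\alpha>0$ fixed. As $D\to\infty$,*

$$P_k(\mu)=\exp\{-D^{1-\alpha+o(1)}\}\ \text{ if }\alpha<1,\qquad P_k(\mu)=D^{-\Theta(1)}\ \text{ if }\alpha>1.$$

PROOF Use (12) and (13). By Lemma 1, $\rho(\mu/2)/\rho(\mu)\to0$ as $\mu\to0$, which gives (a). In (b), the same lemma gives $\rho=D^{-\alpha+o(1)}$. ■

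Thus, in a large fully connected network with a single cluster, the error probability is not monotone in $\mu$. It is exponentially small in $D$ at a small fixed step-size. It rises to a power of $1/D$ when $\mu$ falls below $I/\log D$ by a constant factor, and it tends to zero again as $\mu\to0$.

The index $I$ in (5) is a *maximum*. An isolated agent is limited by the wrong hypothesis that it selects most often, whereas a large cluster is limited by the one selected least often.

For comparison, suppose that a single-cluster network uses the exact combination matrix, as assumed in [1]. Then (3) holds with the reference walk. The terms preceding its first move have total weight at most $\mu/(1-\bar a)$. By the recursion for $q_u$ in Step 1, the remaining coefficients of the observations have squared sum at most $\mu/((1-\bar a)D)$. For small $\mu$, Hoeffding's inequality bounds the error probability by $He^{-cD/\mu}$. Error-free clustering therefore predicts an exponent per neighbor that diverges as $\mu\to0$, while the actual exponent tends to zero.

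## 5. PERFORMANCE OF A MINORITY CLUSTER

We now identify what a large network gains from slower adaptation. Let $H=2$, let the graph be complete, and let $a_k=a\in[0,1)$ for all $k$. Write $m=\mathrm{KL}(p_1\|p_2)$, $m'=\mathrm{KL}(p_2\|p_1)$ and $\nu=a\lambda$. With $\mathbb P_h$ denoting the law of one agent in state $h$, define

$$J=(1-a)^2\sum_{j\ge1}\nu^{j-1}\,\mathbb P_1\{\mathbf s(0)=2,\ \mathbf s(-j)=1\},\qquad\varphi^*(\mu)=\frac m{m'}\cdot\frac J\mu.\tag{20}$$

Since $(1-a)^2r(\{2\})\le J\le\varepsilon_2$, the proof of Lemma 2 gives

$$c\,\rho(\mu)\le\varphi^*(\mu)\le C\rho(\mu)\log^2(1/\mu).\tag{21}$$

**Theorem 2** *For every $\delta\in(0,1)$ there are $\mu_0,c>0$ such that the following holds for each fixed $\mu\le\mu_0$. Let $S\to\infty$, with the fraction of agents in state 2 tending to $\varphi\in(0,1/2]$.*

*(a) If $\varphi\le(1-\delta)\varphi^*(\mu)$, then $P_k(\mu)\to1$ for agents in state 2, and $P_k(\mu)\to0$ for agents in state 1.*

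*(b) If $\varphi\ge(1+\delta)\varphi^*(\mu)$, then $\limsup_SP_k(\mu)\le e^{-c/\mu}$ for agents in either state.*

PROOF Write $y=y_2$ and $\mathbf W_\ell=\mathbf w_\ell^{(1)}-\mathbf w_\ell^{(2)}$. Let $\bar{\mathbb P}=(1-\varphi)\mathbb P_1+\varphi\mathbb P_2$ and $\pi_h=\bar{\mathbb P}\{\mathbf s(0)=h\}>0$. Denote by $\mathbf V_h(i)$ the average of $\lambda\mathbf W_\ell(i-1)+\mu y(\mathbf x_\ell(i))$ over the agents with $\mathbf s_\ell(i-1)=h$. With probability tending to one, both groups have size of order $S$, and then

$$\mathbf W_\ell(i)=\nu\mathbf W_\ell(i-1)+a\mu y(\mathbf x_\ell(i))+(1-a)\mathbf V_{\mathbf s_\ell(i-1)}(i)+O(1/S).$$

Restart (2) from zero at time $-n$, keeping the labels. By induction on $i$, the averages $\mathbf V_h(i)$ converge in probability to constants. Indeed, once the earlier averages converge, each $\mathbf W_\ell(i-1)$ is a fixed bounded function of the stream of $\ell$, up to an error that vanishes uniformly in $\ell$. The law of large numbers then applies.

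Restarting changes the averages at time $i$ by at most $B\lambda^{n+i}$, uniformly in $S$. Hence the steady-state averages also converge to constants $M_h$, which by stationarity do not depend on $i$. Up to an error vanishing in probability,

$$\mathbf W_\ell(0)=\sum_{j\ge0}\nu^j\big[a\mu y(\mathbf x_\ell(-j))+(1-a)M_{\mathbf s_\ell(-j-1)}\big].\tag{22}$$

Substituting (22) into $M_h=\bar{\mathbb E}[\lambda\mathbf W(0)+\mu y(\mathbf x(1))\mid\mathbf s(0)=h]$ gives

$$\mu\pi_h(M_h-Y_h)=\bar J\,(M_{3-h}-M_h),$$

where

$$Y_h=(1-\nu)\sum_{j\ge0}\nu^j\,\bar{\mathbb E}[y(\mathbf x(1-j))\mid\mathbf s(0)=h],$$

$$\bar J=(1-a)\lambda(1-\nu)\sum_{j\ge1}\nu^{j-1}\,\bar{\mathbb P}\{\mathbf s(0)=2,\ \mathbf s(-j)=1\}.$$

Here we used that, for a stationary two-valued process, the last probability is unchanged when the two labels are exchanged. With $\bar Y=\pi_1Y_1+\pi_2Y_2=(1-\varphi)m-\varphi m'$, the solution is

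$$M_h=\frac{\mu\pi_1\pi_2Y_h+\bar J\,\bar Y}{\mu\pi_1\pi_2+\bar J}.\tag{23}$$

Let $\varepsilon=\mathbb P_1\{\mathbf s(0)=2\}$ and $\varepsilon'=\mathbb P_2\{\mathbf s(0)=1\}$. By Lemma 1, applied in each state, $\varepsilon$, $\varepsilon'$ and $J$ are at most $e^{-c/\mu}$. By (11), $\mu\varepsilon=o(J)$. As $\mu\to0$, uniformly in $\varphi\le1/2$,

$$\pi_1=1-\varphi+o(1),\qquad Y_1=m+o(1),\qquad\bar J=(1-\varphi)J(1+o(1))+O(\varphi\varepsilon'),$$

$$\pi_2=\varphi(1+o(1))+O(\varepsilon),\qquad\pi_2Y_2=-\varphi(m'+o(1))+O(\varepsilon).$$

Equation (23) gives $|M_1-Y_1|\le2B\bar J/(\mu\pi_1)=o(1)$, and

$$M_1=m+o(1),\qquad M_2=\frac{Jm-\mu\varphi m'}{J+\mu\varphi}+o(1).$$

In case (a), both $M_1$ and $M_2$ exceed a positive constant. For small $\mu$, expression (22) is then positive and bounded away from zero for every data stream. Each agent therefore decides 1 with probability tending to one.

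In case (b), $M_1\ge c$ and $M_2\le-c$. Expression (22) then has the correct sign, and is bounded away from zero, whenever the agent's last $C$ labels are correct. This fails with probability at most $C\max(\varepsilon,\varepsilon')$. ■

By (21), the critical minority fraction and the single-cluster error exponent per neighbor agree up to a factor $O(\log^2(1/\mu))$. Slower adaptation lowers both.

Some conflict of this kind is unavoidable for any algorithm. Suppose that, $n$ steps after $\varphi S$ agents switch from state 1 to state 2, one of them decides 2 with probability at least $1/2$. Since $p_1\ge e^{-b_2}p_2$, the same agent errs with probability at least $\frac12e^{-b_2\varphi Sn}$ when no switch takes place.

## 6. CONCLUSION

We analyzed the multi-task diffusion scheme of [1] with its actual, data-dependent combination matrix. Deep inside a cluster of a regular network of large degree and polynomial size, and for small step-sizes, reliability is governed by the rate of the rarest local mistake. In this regime, reducing the step-size makes errors exponentially more likely. For two hypotheses on large complete graphs, the benefit is the ability to recognize smaller clusters. The exact constant for more than two hypotheses, and the exponents of agents near cluster boundaries in general graphs, remain open.

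## 7. REFERENCES

[1] S. Marano and A. H. Sayed, "Adaptation and learning in multi-task decision systems," in *Proc. IEEE ICASSP*, 2020.

[2] S. Marano and A. H. Sayed, "Decision learning and adaptation over multi-task networks," *IEEE Trans. Signal Process.*, vol. 69, 2021. arXiv:1912.05967.

[3] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, pp. 4710–4732, 2016.

[4] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021. arXiv:2004.02494.

[5] X. Zhao and A. H. Sayed, "Distributed clustering and learning over networks," *IEEE Trans. Signal Process.*, vol. 63, no. 13, 2015. arXiv:1409.6111.

[6] S. Khawatmi, A. H. Sayed, and A. M. Zoubir, "Decentralized clustering and linking by networked agents," *IEEE Trans. Signal Process.*, vol. 65, no. 13, pp. 3526–3537, 2017.

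[7] D. Bajović, "Inaccuracy rates for distributed inference over random networks with applications to social learning," arXiv:2208.05236, 2022.

[8] V. Shumovskaia, M. Kayaalp, and A. H. Sayed, "Social learning in community structured graphs," arXiv:2312.12186, 2023.

[9] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.

[10] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.
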